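\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{times,amsmath,amssymb,amsthm,enumitem}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,allcolors=black]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bl}{\boldsymbol{\lambda}}
\newcommand{\bQ}{\boldsymbol{Q}}
\newcommand{\bq}{\boldsymbol{q}}
\newcommand{\bh}{\boldsymbol{h}}
\newcommand{\bv}{\boldsymbol{v}}
\DeclareMathOperator{\sgn}{sgn}

\title{\textbf{A short proof of shock identification in a fully nonlinear structural vector autoregressive model}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We give a short, elementary proof of the theorem of \citet{V26} that contrastive learning recovers the shocks of a fully nonlinear structural vector autoregression up to permutation, sign, and one transformed-scale parameter per shock. The original proof separates the shocks locally by mixed second derivatives, restricts the local transformations, and then makes them global. We replace these stages by one comparison of polynomial coefficients and one count of sign patterns. The learned demixing map is never differentiated, so it needs only to be continuous and one-to-one for fixed lags. We also reprove both corollaries of the theorem. For logistic natural parameters, identification up to permutation and sign was known for almost every parameter value. We obtain it for every value at which the conditions of the theorem hold.
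\end{abstract}

\section{Introduction}

A structural vector autoregressive (SVAR) model supports economic conclusions only to the extent that the data determine its shocks. When the shocks enter nonlinearly, their independence is far from sufficient for this \citep{HP99,KP25}. One remedy, developed in nonlinear independent component analysis, is to use an observed auxiliary variable that shifts their distributions \citep{HM16,HST19,KKMH20}. \citet{MHH21} carried this idea over to vector autoregressions under the name independent innovation analysis. Their general contrastive learning method (IIA-GCL) determines each shock up to an unknown invertible function.

\citet{V26} showed that much more is true for an exponential family with the sufficient statistics $q_1(\xi)=\xi^2$ and $q_2(\xi)=\sqrt{\xi^2+\varepsilon}-\sqrt\varepsilon$. By his main theorem, the unknown function is determined up to a sign and one positive constant. His proof, the only one we know of, starts from a linear system that relates the true and the learned statistics. It shows that the system is invertible by evaluating derivatives at selected points. It then uses mixed second derivatives and the nonsingularity of a Jacobian to show that each learned shock is locally a function of one true shock. Finally, it block-diagonalizes the system, restricts the local functions algebraically, and shows that the local permutations, functions, and coefficients are global.

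This paper shows that the differential and local parts of that argument can be omitted. Since $q_1=q_2^2+2\sqrt\varepsilon\,q_2$, the linear system says that the statistic $q_2$ of each learned shock, and also its square, is a quadratic polynomial without cross terms in the statistics $q_2$ of the true shocks. Only an affine function of a single variable has this property. This determines the form of the absolute values of the learned shocks on the whole support at once. Counting the images of the $2^d$ points $(\pm1,\ldots,\pm1)$ then gives the signs and removes the intercepts. No earlier identification theorem is used.

Several ingredients come from earlier work. The passage from the classifier to the linear system is standard in the literature cited above, and we follow \citet{MHH21} and \citet{V26} there. Separating components by comparing a polynomial with its square is the device of \citet[Appendix~B]{SRK20} for Gaussian latent variables. \citet{HH20} use a one-variable version of it after the components have been separated by other means. So does \citet{V26}, to whom the quadratic identity above is due, as is the idea of removing an intercept by playing evenness against injectivity. In the Gaussian case, the latent variable is itself a sufficient statistic, so the comparison ends the proof. Here both statistics are even and the intercepts may depend on the lags. Our contribution is to apply the comparison before any separation, in the noninvertible coordinates given by $q_2$, and to settle signs and intercepts together by the counting argument.

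The shorter proof gives a slightly stronger theorem, as the learned map need not be a $C^2$ diffeomorphism. We also shorten the proof that logistic natural parameters remove the remaining constants, and find that the exceptional parameter set in \citet[Corollary~2]{V26} is unnecessary.

Section~\ref{sec:model} sets out the model. Section~\ref{sec:ident} describes the learning problem and states the results, and Section~\ref{sec:concl} contains closing remarks. Complete proofs are in Appendix~\ref{sec:proofs}.

\section{The model}\label{sec:model}

\subsection{The nonlinear SVAR model}

We work in the setting of \citet{V26}. A $d$-dimensional time series follows
\begin{equation}\label{eq:svar}
y_t=f(\boldsymbol y_{t-1},e_t),\qquad \boldsymbol y_{t-1}=(y_{t-1},\ldots,y_{t-p}),
\end{equation}
where $f$ is unknown and $e_t\in\R^d$ holds the structural shocks. We write $e$, $z$, and $x=(y,z)$ for values of $e_t$, $\boldsymbol y_{t-1}$, and $x_t=(y_t,\boldsymbol y_{t-1})$, and a prime denotes transposition. The augmented mixing map is assumed to be invertible. It and its inverse are
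\begin{equation}\label{eq:aug}
\tilde f(e,z)=\big(f(z,e),z\big)\qquad\text{and}\qquad \tilde g(x)=\big(g(x),z\big),
\end{equation}
so that $e_t=g(x_t)$. The object to be identified is $g=(g_1,\ldots,g_d)$.

\subsection{Assumptions about the shocks}

Fix a known $\varepsilon>0$ and define the column vectors
\begin{equation}\label{eq:q}
\bq(\xi)=\big(q_1(\xi),q_2(\xi)\big)=\big(\xi^2,\ \sqrt{\xi^2+\varepsilon}-\sqrt\varepsilon\big),\qquad
\bQ(e)=\big(\bq(e_1),\ldots,\bq(e_d)\big)\in\R^{2d}.
\end{equation}
The statistic $q_2$ is even, and it increases strictly from $0$ to $\infty$ with $|\xi|$. Squaring $q_2+\sqrt\varepsilon$ gives
\begin{equation}\label{eq:parabola}
q_1=q_2^2+2\sqrt\varepsilon\,q_2 .
\end{equation}

\begin{assumption}\label{as:shocks}
Given the value $u$ of an observed exogenous variable $u_t$, the vector $e_t$ is independent of $\boldsymbol y_{t-1}$ and has the density
\begin{equation}\label{eq:density}
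p(e\mid u)=\exp\{\bl^0(u)'\bQ(e)\}/Z^0(u).
\end{equation}
Here $Z^0(u)$ is the normalizing constant, and $\bl^0=(\bl_1^0,\ldots,\bl_d^0)$ consists of the natural-parameter paths $\bl_i^0=(\lambda_{i1}^0,\lambda_{i2}^0)$, with $\lambda^0_{i1}<0$.
\end{assumption}

The density is a product over the components, so the shocks are conditionally independent. Assumption~\ref{as:shocks} combines Assumptions~1 and~2 of \citet{V26}.

\subsection{Specification of the natural parameters}\label{sec:natpar}

The main theorem needs no parametric form for $\bl^0$. The following one, for scalar $u_t$, appears only in Corollary~\ref{cor:logistic}. Let $\Lambda(\xi)=(1+\exp\{-\xi\})^{-1}$. The logistic class $\mathfrak L_{\log}$ consists of the paths
\begin{equation}\label{eq:logistic}
\lambda_{i1}(u)=-\tau_i(u)^{-1},\qquad \lambda_{i2}(u)=-\tau_i(u)^{-1/2}\rho_i(u)^{-1},
\end{equation}
whose scale $\tau_i$ and shape $\rho_i$ are given by
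\begin{align}
\log\tau_i(u)&=a_{i1}+(b_{i1}-a_{i1})\,\Lambda\big(\kappa_{i1}(u-\mathfrak c_{i1})\big),\\
\log\rho_i(u)&=a_{i2}+(b_{i2}-a_{i2})\,\Lambda\big(\kappa_{i2}(u-\mathfrak c_{i2})\big),\label{eq:rho}
\end{align}
with $a_{ij},b_{ij},\mathfrak c_{ij}\in\R$ and $\kappa_{ij}>0$.

\section{Identification via independent innovation analysis}\label{sec:ident}

\subsection{General contrastive learning framework (IIA-GCL)}

Let $u_t^*$ have the same law as $u_t$ and be independent of $x_t$. IIA-GCL fits a logistic classifier that tells $(x_t,u_t)$ from $(x_t,u_t^*)$. Its population objective is
\begin{equation}\label{eq:objective}
\mathcal L(r)=\mathbb E\big[\log\Lambda(r(x_t,u_t))\big]+\mathbb E\big[\log\{1-\Lambda(r(x_t,u_t^*))\}\big].
\end{equation}
In the version of \citet{V26}, the regression function has the form
\begin{equation}\label{eq:r}
r(x,u)=\bl(u)'\bQ(\bh(x))-\log Z(u)+\phi(z,u)+\eta(\bh(x),z).
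\end{equation}
The demixing map $\bh=(h_1,\ldots,h_d)$, the natural parameters $\bl$, and the real-valued nuisance functions $\phi$ and $\eta$ are all learned, while $Z(u)$ is the normalizing constant that belongs to $\bl(u)$.

\subsection{The identification results}

The first result contains Theorem~1 of \citet{V26}. The two corollaries that follow give conditions under which the constants $c_i$ in it equal one.

\begin{theorem}\label{thm:main}
Suppose that the following conditions hold.
\begin{enumerate}[label=(\alph*)]
\item\label{c:a} The data follow~\eqref{eq:svar}, and $\tilde f$ is a $C^1$ diffeomorphism of $\R^{d(p+1)}$.

\item\label{c:b} The shocks satisfy Assumption~\ref{as:shocks}.

\item\label{c:c} Write $\nu$ for the law of $u_t$ and $\mathcal U_0$ for its support. There is a nonempty, open, connected $\mathcal Y_0\subset\R^{dp}$ such that, for each $u\in\mathcal U_0$, the law of $(e_t,\boldsymbol y_{t-1})$ given $u_t=u$ is concentrated on $\mathcal Z_0=\R^d\times\mathcal Y_0$ and has there the finite, positive density $p(e\mid u)p(z\mid u)$. On $\mathcal X_0=\tilde f(\mathcal Z_0)$, the induced conditional density $p_{\mathcal X}(x\mid u)$ and the marginal density $p_{\mathcal X}(x)$ of $x_t$ are finite and positive, and
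\begin{equation}
r^\circ(x,u)=\log p_{\mathcal X}(x\mid u)-\log p_{\mathcal X}(x)
\end{equation}
is continuous on $\mathcal X_0\times\mathcal U_0$. For some $u^{(0)},\ldots,u^{(2d)}\in\mathcal U_0$, the matrix
\begin{equation}
L^0=\big[\bl^0(u^{(1)})-\bl^0(u^{(0)}):\cdots:\bl^0(u^{(2d)})-\bl^0(u^{(0)})\big]
\end{equation}
is invertible.

\item\label{c:d} The function $r^*$, built from $(\bh^*,\bl^*,\phi^*,\eta^*)$ as in~\eqref{eq:r}, maximizes $\mathcal L$ among functions of that form and is continuous on $\mathcal X_0\times\mathcal U_0$. The map $x\mapsto(\bh^*(x),z)$ is continuous and one-to-one on $\mathcal X_0$.
\end{enumerate}
Then, for some permutation $\pi$ of $\{1,\ldots,d\}$, signs $\iota_i\in\{-1,+1\}$, and constants $c_i>0$,
\begin{equation}\label{eq:conclusion}
h_i^*(x)=\iota_i\,T_{c_i}\big(g_{\pi(i)}(x)\big)\qquad\text{for all }x\in\mathcal X_0\text{ and }i=1,\ldots,d,
\end{equation}
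where
\begin{equation}\label{eq:T}
T_c(\xi)=\sgn(\xi)\sqrt{\big(\sqrt\varepsilon+c\,q_2(\xi)\big)^2-\varepsilon},\qquad \sgn(0)=0 .
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{sec:proof_thm}. It uses~\eqref{eq:T} in the following form: $T_c(\xi)$ is the unique number that has the sign of $\xi$ and satisfies $q_2(T_c(\xi))=c\,q_2(\xi)$.

Conditions~\ref{c:b} and~\ref{c:c} and the conclusion are those of \citet{V26}. Conditions~\ref{c:a} and~\ref{c:d} are weaker than his, which require both augmented maps to be $C^2$ diffeomorphisms. He also imposes regularity on every maximizer, whereas we impose it only on the one under consideration.\footnote{Optimality enters the proof only through $\mathcal L(r^*)\ge\mathcal L(r^\circ)$. The result therefore also holds if the maximization is restricted to a subclass of~\eqref{eq:r} that contains $r^\circ$, for instance to $C^2$ diffeomorphic demixers when $\tilde f$ is a $C^2$ diffeomorphism.} Injectivity cannot be dropped. The conditional and marginal densities of $(e_t,\boldsymbol y_{t-1})$ are even in each shock, so $\bh=(|g_1|,\ldots,|g_d|)$ also attains the maximum.

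The next result is Corollary~1 of \citet{V26}, under our weaker conditions. For $c>0$, let
\begin{equation}\label{eq:B}
B(c)=\begin{bmatrix}c^2&2\sqrt\varepsilon\,c(1-c)\\0&c\end{bmatrix}.
\end{equation}

\begin{corollary}\label{cor:nonclosure}
In the setting of Theorem~\ref{thm:main}, let all the paths $\bl_i^0$ and $\bl_i^*$ belong to one class $\mathfrak L$. Suppose that, for each $k=1,\ldots,d$, a relation
\begin{equation}\label{eq:closure}
\bl_k^0(u)=B(c)'\bar{\bl}(u)+\boldsymbol a\qquad\text{for all }u\in\mathcal U_0,
\end{equation}
with $c>0$, $\bar{\bl}\in\mathfrak L$, and $\boldsymbol a\in\R^2$, can hold only if $c=1$. Then $h_i^*=\iota_i\,g_{\pi(i)}$ on $\mathcal X_0$ for all $i$.
\end{corollary}

Appendix~\ref{sec:proof_cor1} gives the proof. For the logistic class, this non-closure hypothesis follows from the invertibility of $L^0$.

\begin{corollary}\label{cor:logistic}
In the setting of Theorem~\ref{thm:main}, let all the paths $\bl_i^0$ and $\bl_i^*$ belong to $\mathfrak L_{\log}$, and let $\mathcal U_0\subset\R$ contain a nonempty open interval. Then $h_i^*=\iota_i\,g_{\pi(i)}$ on $\mathcal X_0$ for all $i$.
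\end{corollary}

This is shown in Appendix~\ref{sec:proof_cor2}. \citet[Corollary~2]{V26} reaches the same conclusion for almost every true parameter value. His argument leaves out the models in which some shock has a constant scale, a constant shape, or equal transition locations $\mathfrak c_{i1}=\mathfrak c_{i2}$. A constant scale gives $L^0$ a zero row, so Condition~\ref{c:c} already excludes it. The other two cases are natural parsimonious specifications, and Corollary~\ref{cor:logistic} covers them whenever the conditions of the theorem hold.

\section{Conclusion}\label{sec:concl}

The identification theorem of \citet{V26} follows from two properties of its sufficient statistics. One statistic is a quadratic polynomial in the other, which separates the shocks and fixes the form of their absolute values. Both are even, which forces a continuous, one-to-one demixer to change sign exactly where the shocks do. Neither property calls for smoothness of the demixer, and with logistic natural parameters no genericity assumption is needed to remove the remaining constants. Like the original results, ours concern the population problem and make no claim about finite samples.

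\begin{thebibliography}{99}

\bibitem[Borel(1897)]{B97}
Borel, \'E. (1897). Sur les z\'eros des fonctions enti\`eres. \emph{Acta Mathematica}, 20, 357--396.

\bibitem[Fefferman(1994)]{F94}
Fefferman, C. (1994). Reconstructing a neural net from its output. \emph{Revista Matem\'atica Iberoamericana}, 10, 507--555.

\bibitem[H\"alv\"a and Hyv\"arinen(2020)]{HH20}
H\"alv\"a, H. and Hyv\"arinen, A. (2020). Hidden Markov nonlinear ICA: Unsupervised learning from nonstationary time series. \emph{Proceedings of UAI}. arXiv:2006.12107.

\bibitem[Hyv\"arinen and Morioka(2016)]{HM16}
Hyv\"arinen, A. and Morioka, H. (2016). Unsupervised feature extraction by time-contrastive learning and nonlinear ICA. \emph{Advances in Neural Information Processing Systems}, 29.

\bibitem[Hyv\"arinen and Pajunen(1999)]{HP99}
Hyv\"arinen, A. and Pajunen, P. (1999). Nonlinear independent component analysis: Existence and uniqueness results. \emph{Neural Networks}, 12, 429--439.

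\bibitem[Hyv\"arinen et~al.(2019)]{HST19}
Hyv\"arinen, A., Sasaki, H., and Turner, R.~E. (2019). Nonlinear ICA using auxiliary variables and generalized contrastive learning. \emph{Proceedings of AISTATS}. arXiv:1805.08651.

\bibitem[Khemakhem et~al.(2020)]{KKMH20}
Khemakhem, I., Kingma, D.~P., Monti, R.~P., and Hyv\"arinen, A. (2020). Variational autoencoders and nonlinear ICA: A unifying framework. \emph{Proceedings of AISTATS}. arXiv:1907.04809.

\bibitem[Koles\'ar and Plagborg-M{\o}ller(2025)]{KP25}
Koles\'ar, M. and Plagborg-M{\o}ller, M. (2025). Dynamic causal effects in a nonlinear world: The good, the bad, and the ugly. \emph{Journal of Business \& Economic Statistics}, 43.

\bibitem[Morioka et~al.(2021)]{MHH21}
Morioka, H., H\"alv\"a, H., and Hyv\"arinen, A. (2021). Independent innovation analysis for nonlinear vector autoregressive process. \emph{Proceedings of AISTATS}. arXiv:2006.10944.

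\bibitem[Narasimhan(1971)]{N71}
Narasimhan, R. (1971). Un analogue holomorphe du th\'eor\`eme de Lindemann. \emph{Annales de l'Institut Fourier}, 21(3), 271--278.

\bibitem[Sorrenson et~al.(2020)]{SRK20}
Sorrenson, P., Rother, C., and K\"othe, U. (2020). Disentanglement by nonlinear ICA with general incompressible-flow networks (GIN). \emph{Proceedings of ICLR}. arXiv:2001.04872.

\bibitem[Virolainen(2026)]{V26}
Virolainen, S. (2026). A fully nonlinear structural vector autoregressive model identified via independent innovation analysis. arXiv:2608.03486.

\bibitem[Zhang(2024)]{Z24}
Zhang, L. (2024). Linear independence of generalized neurons and related functions. arXiv:2410.03693.

\end{thebibliography}

\appendix

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof_thm}

Let $\bv=\bh^*\circ\tilde f$ express the learned shocks in terms of the true shocks and the lags. By Conditions~\ref{c:a} and~\ref{c:d}, $\bv$ is continuous on $\mathcal Z_0$ and $\bv(\cdot,z)$ is one-to-one for each $z\in\mathcal Y_0$. \textbf{Step~1} derives the linear system, \textbf{Step~2} finds $|v_i|$ up to an intercept, and \textbf{Step~3} finds the sign of $v_i$ and removes the intercept.

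\medskip
\noindent\textbf{Step~1. The linear system.}
By~\eqref{eq:density} and a change of variables with Jacobian matrix $J\tilde g$,
\[
r^\circ(x,u)=\bl^0(u)'\bQ(g(x))-\log Z^0(u)+\log p(z\mid u)+\log\frac{|\det J\tilde g(x)|}{p_{\mathcal X}(x)} .
\]
The last term is a function of $(g(x),z)$, because $x=\tilde f(g(x),z)$. Thus $r^\circ$ has the form~\eqref{eq:r}, and so $\mathcal L(r^*)\ge\mathcal L(r^\circ)$. On the other hand,
\[
\mathcal L(r)=\int_{\mathcal U_0}\int_{\mathcal X_0}\Big[p_{\mathcal X}(x\mid u)\log\Lambda(r)+p_{\mathcal X}(x)\log\{1-\Lambda(r)\}\Big]\,dx\,\nu(du),
\]
and at each $(x,u)$ the integrand has its unique maximum at $r=r^\circ(x,u)$. Since $\mathcal L(r^\circ)$ lies between $\mathcal L(0)=-2\log2$ and $0$, it is finite, and it follows that $r^*=r^\circ$ almost everywhere. Both functions are continuous, and every nonempty relatively open subset of $\mathcal X_0\times\mathcal U_0$ has positive measure. Hence $r^*=r^\circ$ on all of $\mathcal X_0\times\mathcal U_0$.

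Put $x=\tilde f(e,z)$ in this equality and subtract its value at $u^{(0)}$. The terms free of $u$ cancel. With $\Delta\bl(u)=\bl(u)-\bl(u^{(0)})$, we obtain
\begin{equation}\label{eq:diff}
\Delta\bl^0(u)'\bQ(e)=\Delta\bl^*(u)'\bQ(\bv(e,z))+\psi(z,u)\qquad\text{on }\mathcal Z_0\times\mathcal U_0,
\end{equation}
where $\psi$ does not depend on $e$. Stacking these equations for $u^{(1)},\ldots,u^{(2d)}$ and inverting $(L^0)'$ gives a constant $(2d\times2d)$ matrix $M$ and a vector $m(z)$ such that
\begin{equation}\label{eq:system}
\bQ(e)=M\bQ(\bv(e,z))+m(z)\qquad\text{on }\mathcal Z_0 .
\end{equation}

\medskip
\noindent\textbf{Step~2. Comparing a polynomial with its square.}
Put $s_k=q_2(e_k)$. As $e$ ranges over $\R^d$, the vector $s$ fills $[0,\infty)^d$, so polynomials in $s$ that agree for all $e$ have the same coefficients. By~\eqref{eq:parabola}, the entries of $\bQ(e)$ are $s_k^2+2\sqrt\varepsilon\,s_k$ and $s_k$, and no nontrivial linear combination of them is constant. Therefore $M$ is invertible, since $w'M=0$ would make $w'\bQ(e)$ constant in $e$ by~\eqref{eq:system}. Thus
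\[
\bQ(\bv(e,z))=M^{-1}\bQ(e)-M^{-1}m(z).
\]

It follows that, for fixed $z$ and $i$, both
\[
q_2(v_i)\qquad\text{and}\qquad q_2(v_i)^2=q_1(v_i)-2\sqrt\varepsilon\,q_2(v_i)
\]
are linear combinations of $1,s_1,s_1^2,\ldots,s_d,s_d^2$. The square has degree at most two, so $q_2(v_i)$ is affine in $s$. The square has no term $s_ks_l$ with $k\ne l$, so at most one slope of $q_2(v_i)$ is nonzero. In other words, row $2i$ of $M^{-1}$ vanishes outside a single even-numbered column. As $M^{-1}$ is invertible and does not depend on $z$, there are a permutation $\pi$ and constants $c_i\neq0$ such that
\begin{equation}\label{eq:abs}
q_2(v_i(e,z))=c_i\,q_2(e_{\pi(i)})+\beta_i(z)\qquad\text{on }\mathcal Z_0
\end{equation}
for some functions $\beta_i$. The left side is nonnegative and $q_2(e_{\pi(i)})$ ranges over $[0,\infty)$, so $c_i>0$ and $\beta_i(z)\ge0$.

\medskip
\noindent\textbf{Step~3. Counting sign patterns.}
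By~\eqref{eq:abs}, $v_i$ has no zero on either of the two halves $\{e_{\pi(i)}>0\}$ and $\{e_{\pi(i)}<0\}$ of $\mathcal Z_0$. Each half is connected because $\mathcal Y_0$ is, so $v_i$ has a constant sign on each.

These two signs are opposite. Indeed, fix $z$. The $2^d$ points $e\in\{-1,+1\}^d$ have distinct images under $\bv(\cdot,z)$, and by~\eqref{eq:abs} the images differ only in the signs of their coordinates. Hence all $2^d$ sign patterns occur, and $v_i$ takes both signs at these points.

By continuity, $v_i$ then vanishes on the common boundary $\{e_{\pi(i)}=0\}$ of the two halves, so $\beta_i(z)=0$ for every $z\in\mathcal Y_0$. Letting $\iota_i$ be the sign of $v_i$ on the first half, we have
\[
\sgn(v_i)=\iota_i\sgn(e_{\pi(i)})\qquad\text{and}\qquad q_2(v_i)=c_i\,q_2(e_{\pi(i)})\qquad\text{on }\mathcal Z_0 .
\]
That is, $v_i(e,z)=\iota_iT_{c_i}(e_{\pi(i)})$. Substituting $(e,z)=\tilde g(x)$ gives~\eqref{eq:conclusion}.\qed

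\subsection{Proof of Corollary~\ref{cor:nonclosure}}\label{sec:proof_cor1}

From $q_2(T_c(\xi))=c\,q_2(\xi)$ and~\eqref{eq:parabola}, we get $\bq(\pm T_c(\xi))=B(c)\bq(\xi)$. Theorem~\ref{thm:main} therefore gives $\bq(v_i)=B(c_i)\bq(e_{\pi(i)})$. Insert this into~\eqref{eq:diff}. Since no nontrivial linear combination of the entries of $\bQ(e)$ is constant, their coefficients on the two sides agree:
\[
\Delta\bl^0_{\pi(i)}(u)=B(c_i)'\Delta\bl_i^*(u),\qquad u\in\mathcal U_0 .
\]
This is a relation of the form~\eqref{eq:closure} with $k=\pi(i)$ and $\bar{\bl}=\bl_i^*$. Hence $c_i=1$, and $T_1$ is the identity.\qed

\subsection{Proof of Corollary~\ref{cor:logistic}}\label{sec:proof_cor2}

\textbf{Step~1} proves a linear independence property of exponentials, and \textbf{Step~2} deduces from it the hypothesis of Corollary~\ref{cor:nonclosure}. Independence results of this type, and the method of differentiating a shortest relation, are classical; compare \citet{B97} and \citet{N71}, and see \citet{Z24} for a related lemma. Separating sigmoids by their complex poles is the method of \citet{F94}, and \citet{V26} uses these poles as well.

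\medskip
\noindent\textbf{Step~1. Linear independence of exponentials.}
Let $\mathcal V$ be the real linear span of $1$ and the functions $u\mapsto\Lambda(\kappa(u-\mathfrak c))$ with $\kappa>0$ and $\mathfrak c\in\R$. Each of the latter is meromorphic on $\mathbb C$, with poles at $\mathfrak c+n\pi\mathrm i/\kappa$ for odd integers $n$ (in this step, $\pi$ is the number). Every nonconstant member of $\mathcal V$ has a pole. To see this, write it with distinct pairs $(\kappa,\mathfrak c)$ and nonzero coefficients, and choose a pair with the largest $\kappa$. Then $\mathfrak c+\pi\mathrm i/\kappa$ is a pole of that term and of no other.

We claim that \emph{if $F_1,\ldots,F_N\in\mathcal V$ and no two of them differ by a constant, then $\exp F_1,\ldots,\exp F_N$ are linearly independent on $\R$.} Suppose not. Consider all nontrivial relations $\sum_j\alpha_j\exp F_j=0$ that have coefficients meromorphic on $\mathbb C$ and hold on $\R$ away from their poles. Choose one with the fewest nonzero coefficients. It has at least two, so after relabelling and dividing we may take $\alpha_1=1$ and $\alpha_2\not\equiv0$. Denote derivatives by dots. Differentiating the relation and subtracting $\dot F_1$ times the relation gives
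\[
\sum_{j\ge2}\big\{\dot\alpha_j+\alpha_j(\dot F_j-\dot F_1)\big\}\exp F_j=0 .
\]
This relation is shorter, so all its coefficients vanish identically. In particular, $\dot F_1-\dot F_2=\dot\alpha_2/\alpha_2$. The left side has a pole of order at least two, because $F_1-F_2$ has a pole. The right side is a logarithmic derivative and has only simple poles. This contradiction proves the claim.

\medskip
\noindent\textbf{Step~2. Non-closure.}
Suppose that~\eqref{eq:closure} holds with $\bar{\bl}=(\bar\lambda_1,\bar\lambda_2)\in\mathfrak L_{\log}$. Eliminating $\bar\lambda_1$ between its two rows gives, for some constant $K$,
\begin{equation}\label{eq:four}
c\,\bar\lambda_2=\lambda_{k2}^0+2\sqrt\varepsilon\,(1-c^{-1})\,\lambda_{k1}^0+K .
\end{equation}
This holds on an interval, and hence on $\R$ by analyticity. By~\eqref{eq:logistic}--\eqref{eq:rho}, the four functions $1$, $-\lambda^0_{k1}$, $-\lambda^0_{k2}$, and $-\bar\lambda_2$ are exponentials of members of $\mathcal V$. They are linearly dependent by~\eqref{eq:four}, so two of them are proportional by Step~1. The first three are linearly independent, because rows $2k-1$ and $2k$ of $L^0$ are. Thus $\bar\lambda_2$ is a multiple of one of the first three, and only one of the three coefficients on the right side of~\eqref{eq:four} is nonzero. The coefficient of $\lambda^0_{k2}$ is $1$, so that of $\lambda^0_{k1}$ vanishes. Hence $c=1$, and Corollary~\ref{cor:nonclosure} applies.\qed

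\end{document}
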